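# Certified Accuracy beyond the Breakdown of Majority Vote with (Deterministic) Joint Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation-based defenses against data poisoning train each base classifier on a $1/k$ share of the data and hold a vote on each test input. Their certificates vanish at $k$ poisons, even for overall accuracy and however often samples are reused. We show that this limit can be passed by deciding the test inputs together. Our method, **Joint Aggregation**, weights the base classifiers according to their votes on the unlabeled test batch. It is deterministic, accepts any base learner, and runs in time polynomial in the size of the ensemble. Let $\lambda$ be the normalized top eigenvalue of the covariance of the clean votes. Of the points that the clean ensemble classifies with margin $\gamma$, any $r$ poisons spoil at most an $O(\lambda e^{2r/k}/\gamma^2)$ fraction of the batch, even when almost every base classifier is poisoned. For $r\ge k$ and a fixed margin, no defense has a better bound in terms of $\lambda$, up to a constant factor. For weakly correlated votes, using each sample $d$ times therefore buys a budget of $\Theta(k\log d)$ poisons at nearly the clean accuracy, whereas the pointwise budget at a fixed margin stays $O(k)$. The guarantee extends to inputs that arrive one at a time.

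## 1. Introduction

Models are often trained on data from sources that nobody has vetted. A poisoning adversary exploits this by inserting or removing up to $r$ training samples. We allow the adversary to know the training set, the defense and the test set.

The leading certified defenses treat the base learner as a black box. Deep Partition Aggregation (DPA; Levine & Feizi, 2021) takes a majority vote of $k$ classifiers trained on disjoint subsets. Finite Aggregation (FA; Wang et al., 2022a) keeps the subset size but uses every sample $d$ times, which tightens the certificate.

Wang et al. (2022a) also distinguish two metrics. The *certified fraction* counts the test points that no attack can flip. The *certified accuracy* is the accuracy left by the worst single attack, and it may be larger because one attack must serve all targets. At attack size one, they measured a gap of less than one percentage point. Chen et al. (2022) observed that even certified accuracy is zero once the poisons reach half of the base classifiers, which takes at most $k$ poisons. Two questions remain. How far can certified accuracy exceed certified fraction when the base learner is a black box? How much can reusing samples help?

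We answer both with **Joint Aggregation**. As a toy example, consider DPA on a binary task with $T$ test points, where each classifier errs independently on 40% of the points. For large $k$ the majority is almost always right. If a fifth of the classifiers are poisoned to vote wrongly everywhere, the correct share falls to 48%, and the majority is almost always wrong. Yet the attack is conspicuous. The poisoned classifiers deviate in the *same direction* across the batch, while honest deviations are nearly orthogonal. Reweighting the classifiers so that no such direction remains cuts the loss to $O(1/k+1/T)$.

This reasoning fails when most classifiers are poisoned, since they can imitate an honest ensemble with different labels. Reuse resolves the difficulty. We arrange the training subsets so that any two explanations of the votes, each blaming $r$ samples, must trust a common group of classifiers. We then show that this remains true for a semidefinite relaxation of the explanations, which makes the search efficient.

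Our contributions are as follows:

- We give a deterministic black-box defense whose **certified accuracy stays near the clean accuracy up to $\frac k2\ln\frac1\lambda-O(k)$ poisons** (Theorem 1). The certificate needs one eigenvalue and one sort.
- We prove that this budget is **optimal among all defenses** in terms of $\lambda$, up to an additive $O(k)$. For large $k$, the reuse we need is optimal to first order in the exponent (Theorem 2).
- We relate $\lambda$ to a property of the base learner (Theorem 3), reach a budget of order $k/\lambda_*$ when the votes are sub-Gaussian with parameter $\lambda_*$ (Theorem 4), and handle **streams** of inputs (Theorem 5).

The results are theoretical. We report no experiments.

## 2. Related Work

**Certified Robustness against Data Poisoning.** Besides DPA and FA, black-box certificates exist for bagging (Jia et al., 2021) and run-off elections (Rezaei et al., 2023). Chen et al. (2022) compute the certified accuracy of a majority vote by integer programming. In all of these methods, a majority of poisoned classifiers dictates the output. The Lethal Dose Conjecture (Wang et al., 2022b) proposes that DPA and FA are asymptotically optimal for a single target. Mohgaonkar et al. (2026) tighten certificates by looking inside the base learner. Optimal single-target rates for VC classes are due to Hanneke et al. (2022) and Chornomaz et al. (2025). Kearns & Li (1993) handle untargeted noise by training on many subsamples and validating. Validation does not protect a known batch, since a poisoned classifier may err only on that batch.

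**Robust Mean Estimation.** Limiting the top eigenvalue of a weighted covariance is a standard way to remove outliers (Diakonikolas et al., 2016; Lai et al., 2016). Chang et al. (2019) apply robust mean estimation to predictions in collaborative learning. For DPA with $r<k/2$, our Theorem 1 is an application of this known theory, and our Lemma 2 is the resilience argument of Steinhardt et al. (2018). When most vectors are corrupted, one can in general recover only a list of candidate means (Charikar et al., 2017). We recover a single one, because the corruptions must follow the overlap of the training subsets.

**Privacy.** Linder et al. (2025) and Steinke & Steinke (2026) privately evaluate black-box functions on overlapping subsets. The latter use covering designs and hitting sets to survive the corruption of most outputs, and this is the closest precedent for our use of overlap. Their guarantee concerns a scalar output that is accurate on every queried subset, and they do not give an efficient aggregation step. Brown et al. (2026) obtain polynomial time for monotone functions. In our setting, every base classifier may err on a constant fraction of the batch.

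## 3. (Deterministic) Joint Aggregation

### 3.1 Notation and Background

Repeated samples are distinguished by a copy number, so training sets are sets. The size of the symmetric difference of $D$ and $D'$ is $d_{\rm sym}(D,D')$. The base learner $f_{\rm base}$ is any deterministic map from a training set and an input to one of $n_c$ classes. The test batch is $x_1,\dots,x_T$. Its labels $y_1,\dots,y_T$ are used only to evaluate accuracy.

An ensemble trains $M$ classifiers on subsets $S_1,\dots,S_M$, and its *reuse* is $d=M/k$. We write $\mathbb E_i$ for the average over $i\in[M]=\{1,\dots,M\}$. For the clean training set $D$, define the vote vectors $v_i\in\mathbb R^{Tn_c}$, their mean, and their **correlation**:

$$v_i(t,c)=\mathbb 1[f_{\rm base}(S_i,x_t)=c],\qquad \mu=\mathbb E_i v_i,\qquad \lambda=\frac1T\big\|\mathbb E_i(v_i-\mu)(v_i-\mu)^\top\big\|_{\rm op}.$$

We always have $\lambda\le1$. In the toy example, standard random matrix bounds give $\lambda=O(1/k+1/T)$ in expectation. The clean *margin* of point $t$ is

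$$\gamma_t=\mu(t,y_t)-\max_{c\ne y_t}\mu(t,c),$$

and ${\rm acc}_\gamma$ is the fraction of points with $\gamma_t\ge\gamma$. As $\gamma\downarrow0$, this becomes the clean accuracy of the majority vote, with ties counted as errors. The vote vectors obtained from a poisoned set $D'$ are written $v'_i$.

### 3.2 Proposed Design

The design has three stages: **spread** the samples over small leaves, **combine** leaves into boxes, and **weight** the classifiers trained on the boxes.

Choose a depth $\ell\ge0$ and side lengths $a_1,\dots,a_\ell\ge2$. Put $q=2^\ell$ and $A=\prod_h a_h$, and let $n$ be a common multiple of $A$ and $kq$.

**Definition 1 (Box Ensemble).** The *leaves* are the $n$ elements of $[a_1]\times\dots\times[a_\ell]\times[n/A]$. A hash function sends each sample to a list of $n/(kq)$ leaves, with repeats allowed. A *node of level $h$* is a set of leaves of the form

$$B_1\times\dots\times B_h\times\{b_{h+1}\}\times\dots\times\{b_{\ell+1}\},\qquad |B_1|=\dots=|B_h|=2.$$

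Nodes of level $\ell$ are *boxes*. For each box, one classifier is trained on the samples sent to at least one of its leaves.

There are $M=(n/q)\prod_h(a_h-1)$ boxes. Every leaf lies in a $q/n$ fraction of them, so every sample reaches at most a $1/k$ fraction of the classifiers. Depth $0$ includes the ensembles of DPA ($n=k$) and FA ($n=kd$).

For $1\le h\le\ell$, a *group* consists of $a_h$ nodes of level $h-1$ that differ only in coordinate $h$. The groups partition level $h-1$. Each node of level $h$ is, in exactly one way, the union of two distinct members of a group.

**Definition 2 (Trust Assignment).** The set $\mathcal K$ consists of the functions $w$ from nodes to $[0,1]$ such that:

1. the average of $w$ over the leaves is at least $1-r/(kq)$;
2. for every group $G$, the matrix $\big(w(g\cup g')-w(g)w(g')\big)_{g,g'\in G}$ is positive semidefinite.

We write $w(i)$ for the value of $w$ on box $i$.

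An attack of size at most $r$ touches at most an $r/(kq)$ fraction of the leaves. Let $w^*$ be the indicator of the nodes with no touched leaf. Its matrices in condition 2 are zero, so $w^*\in\mathcal K$. Moreover, $v_i'=v_i$ whenever $w^*(i)=1$. Thus $\mathcal K$ is a convex relaxation of the possible explanations, built from moment matrices as in Lovász & Schrijver (1991).

**Definition 3 (Classification with Joint Aggregation).** Given the observed votes, choose a probability vector $z$ on $[M]$ and assignments $w_1,\dots,w_M\in\mathcal K$ that minimize

$$\Big\|\sum_j z_j\,\mathbb E_i\big[w_j(i)(v'_i-v'_j)(v'_i-v'_j)^\top\big]\Big\|_{\rm op}.\tag{1}$$

Break ties by any fixed rule, and set

$$m_j=\frac{\mathbb E_i[w_j(i)v'_i]}{\mathbb E_i[w_j(i)]},\qquad \hat\mu=\sum_j z_jm_j.$$

The prediction on $x_t$ is $\arg\max_c\hat\mu(t,c)$.

The output is a weighted vote of the base classifiers. Comparing classifiers with one another in (1), rather than with an unknown mean, is what makes the problem convex.

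### 3.3 Certified Robustness to Data Poisoning

Call $\beta>0$ an *overlap* of the design if

$$\mathbb E_i[w(i)w'(i)]\ge\beta\qquad\text{for all }w,w'\in\mathcal K.$$

In that case $\mathbb E_i w(i)\ge\beta$ for all $w\in\mathcal K$, so the means $m_j$ are well defined.

**Lemma 1 (Overlap of Trust Assignments).**

(a) Let $s_0=1-2r/(kq)$ and $s_h=s_{h-1}(a_hs_{h-1}-1)/(a_h-1)$. If $s_0,\dots,s_\ell$ are positive, then $s_\ell$ is an overlap.

(b) For all $r$ and $k$, there are explicit powers of two $q,a_1,\dots,a_\ell$ for which $e^{-2r/k-1}$ is an overlap and

$$A\le\exp\!\big(2r/k+O(\log^2(2+r/k))\big).$$

With the least admissible $n$, the reuse is at most $A^2$. It is at most $A$ if $A$ divides $k$.

**Theorem 1 (Joint Aggregation against Data Poisoning).** Suppose the design has overlap $\beta$. For every base learner, hash function, training set $D$ and test batch, and every $D'$ with $d_{\rm sym}(D,D')\le r$,

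$$\|\hat\mu-\mu\|^2\le6\Big(\frac1\beta-1\Big)\lambda T.$$

Consequently, the set $F$ of points that have $\gamma_t>0$ and are misclassified under $D'$ satisfies

$$\sum_{t\in F}\gamma_t^2\le12\Big(\frac1\beta-1\Big)\lambda T.\tag{2}$$

**Corollary 1.** With the parameters of Lemma 1(b), for every $\gamma>0$, the certified accuracy against $r$ poisons is at least

$${\rm acc}_\gamma-33\,\lambda e^{2r/k}/\gamma^2.$$

The proofs are in Appendices A and B. Lemma 1 applies Cauchy–Schwarz once per level, so that the overlap is nearly squared each time. This is the counting argument behind the box theorem of Erdős (1964), and the point here is that it survives the relaxation. For Theorem 1, the true assignment $w^*$ makes (1) small, so the chosen assignments also have small variance in every direction. Each of them shares weight $\beta$ with the untouched classifiers. Two low-variance populations with a common part must have nearby means.

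FA charges the whole attack budget against the margin of each point separately. In (2), all flipped points draw on one shared budget.

### 3.4 Practical Details

**Solving the program.** Substitute $W_j=z_jw_j$. The range constraints and condition 1 become linear. By the Schur complement, condition 2 becomes

$$\begin{pmatrix}z_j&(W_j(g))_g^\top\\ (W_j(g))_g&(W_j(g\cup g'))_{g,g'}\end{pmatrix}\succeq0.$$

The matrix in (1) is linear in the $W_j$, so this is a semidefinite program of polynomial size. Its feasible region is bounded. For $r\ge1$ it has an explicit interior point: take $z$ uniform and $w_j(g)=(1-r/(2kq))^{|g|}$. A feasible solution within $\varepsilon$ of the optimum is therefore computable in time polynomial in $M,n,T,n_c$ and $\log(1/\varepsilon)$. Such a solution replaces $6\lambda T$ in Theorem 1 by $(\sqrt{\lambda T}+\sqrt{2\lambda T+\varepsilon})^2$.

**Computing the certificate.** Compute $\lambda$ and sort the positive margins. The number of points lost is at most the largest number of smallest positive margins whose squares fit within (2).

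**Small designs.** At depth $0$ and $r<k/2$, we have $1/\beta-1=2r/(k-2r)$, so Theorem 1 applies to DPA and FA ensembles that are already trained. At depth $1$, with $n=2k$ and $a_1=d+1$ dividing $2k$, the overlap is positive for all $r<kd/(d+1)$.

## 4. Analysis and Extension

### 4.1 Optimality

The next result covers every design that gives each classifier a $1/k$ share of the data, since $1-e^{-1/k}\le1/k$. A *defense* here is any map, possibly randomized, from a training set and a batch to labels. It may depend on the base learner.

**Theorem 2 (Limits of All Defenses).** Let $r\ge k$ and $0<\lambda_0\le1$. Fix $T$ distinct test inputs and any rule that assigns each sample to some of $M$ classifiers. Fix a training set $Z$ of which every classifier receives at least a $1-e^{-1/k}$ share.

There is a base learner with the following property. For every defense, there are $D\subseteq Z$, test labels, and $D'$ with $d_{\rm sym}(D,D')\le r$ such that:

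- the clean ensemble on $D$ has $\lambda\le\lambda_0$, and all its margins are at least $1-2e^{-2r/k}$;
- given $D'$, the defense makes at least $\frac12\big\lfloor T\min\{1,\lambda_0e^{2r/k}/2\}\big\rfloor$ errors in expectation.

If $M\le ke^{2r/k-1}$, the same holds with $\lambda=0$, all margins equal to $1$, and $T/2$ errors.

The proof is in Appendix C. The theorem has three consequences.

- The loss $\lambda e^{2r/k}$ in Corollary 1 is optimal up to a constant factor and rounding.
- Reuse $d>e^{2r/k-1}$ is necessary. Lemma 1(b) matches the exponent to first order when $A$ divides $k$, and within a factor $2+o(1)$ for all $k$.
- Taking $T=1$ and $\lambda_0=2e^{-2r/k}$, no defense guarantees a single prediction of margin $\gamma$ against $r\ge\max\{k,\frac k2\ln\frac2{1-\gamma}\}$ poisons, whatever the reuse.

### 4.2 Relating to Infinite Aggregation

Theorem 1 holds for every hash function. To relate $\lambda$ to the base learner, we now draw the leaves of each clean sample independently and uniformly. The adversary may still see the hash and choose where its insertions go.

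Put $\omega=q/n$ and assume $\omega\le1/2$. Each $S_i$ then contains each sample of $D$ independently with probability

$$p=1-(1-\omega)^{1/(k\omega)}\in[1-e^{-1/k},\,1/k].$$

This is the sampling distribution of the Infinite Aggregation of Wang et al. (2022a), at rate $p$. Let $v(S)$ be the vote vector for such a random subset $S$, and let $\mu_\infty$ and $\lambda_\infty$ be its mean and correlation.

For a distribution of test inputs, let $e_S(x)$ be the one-hot prediction on $x$, and define

$$\kappa^2=\mathbb E_{x,x'}\big\|{\rm Cov}_S\big(e_S(x),e_S(x')\big)\big\|_F^2,$$

where $x$ and $x'$ are independent. Thus $\kappa$ measures whether resampling the training set moves the predictions on two unrelated inputs together.

**Theorem 3 (Finite Ensembles Inherit Weak Correlation).** For every base learner, training set and batch, over the random hash,

$$\mathbb E\lambda\le\lambda_\infty+\sqrt{6\omega},\qquad\mathbb E\|\mu-\mu_\infty\|^2\le3\omega T.$$

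If the test inputs are i.i.d., then $\mathbb E\lambda_\infty\le\kappa+T^{-1/2}$.

**Corollary 2.** Let $0<\varepsilon,\gamma\le1$, and let the test points be i.i.d. Use the parameters of Lemma 1(b) with $\omega\le(\varepsilon\gamma^2e^{-2r/k}/400)^2$. If

$$r\le\frac k2\ln\frac{\varepsilon\gamma^2}{200(\kappa+T^{-1/2})},$$

then the expected certified accuracy is at least the probability that Infinite Aggregation is correct with margin at least $\gamma$, minus $\varepsilon$. It suffices to train $(k+\varepsilon^{-2}\gamma^{-4})e^{O(1+r/k)}$ classifiers.

Both proofs are in Appendix D.

### 4.3 Beyond Second Moments

The example behind Theorem 2 has a small set of classifiers that all deviate strongly in one direction. Ensembles without such a set are much more robust. For $J\subseteq[M]$, let $\mu_J$ be the mean of the clean vectors $v_i$ with $i\in J$, and define

$$\rho(\delta)=T^{-1/2}\max_{|J|\ge\delta M}\|\mu_J-\mu\|.$$

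**Theorem 4 (Certificates from Tail Bounds).** Suppose the design has overlap $\beta$, and let $K\ge1$ be an integer.

(a) A deterministic aggregator, running in time $M^{O(K)}{\rm poly}(n,T,n_c,1/\beta)$, returns $\hat\mu$ with

$$\|\hat\mu-\mu\|\le\big(5\rho(\beta/3)+3/\sqrt K\big)\sqrt T$$

whenever $d_{\rm sym}(D,D')\le r$. The value $\rho(\beta/3)$ can be computed to within $2/\sqrt K$ in the same time.

(b) In the setting of Section 4.2, let $g=(v(S)-\mu_\infty)/\sqrt T$ and $s=\lceil\ln(3/\beta)\rceil$. If $\mathbb E\langle\theta,g\rangle^{2s}\le(\lambda_*s)^s$ for all unit vectors $\theta$, then

$$\mathbb E\rho(\beta/3)^2\le8e\big(\lambda_*s+2(3\omega)^{1/(2s)}\big).$$

The proof is in Appendix E. With Lemma 1(b) we have $s=O(1+r/k)$. The expected loss among the points where Infinite Aggregation has margin $\gamma$ is then

$$O\big((\lambda_*(1+r/k)+\omega^{1/(2s)}+1/K)/\gamma^2\big).$$

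So for a fixed margin, a fixed target loss and small $\lambda_*$, we tolerate $\Omega(k/\lambda_*)$ poisons. This takes $ke^{O(1+r/k)}$ classifiers and time polynomial in that number.

For example, suppose the input space is divided into regions, and each prediction depends only on the training samples in its own region. Histogram rules have this form. Suppose no region holds more than a fraction $\varphi$ of the batch. Then $\langle\theta,g\rangle$ is a sum of independent centered terms, one per region, whose squared bounds sum to at most $2\varphi$. Hoeffding's inequality gives $\lambda_*=O(\varphi)$. The budget is $\Omega(k/\varphi)$, which is of order $kT$ when the test points lie in distinct regions.

### 4.4 Test Inputs That Arrive One at a Time

Suppose each label must be issued before the next input is seen, and we are given a bound $\lambda_0$. Let $\mathcal Z_t$ be the set of probability vectors $z$ for which some $w_1,\dots,w_M\in\mathcal K$ make (1), restricted to the first $t$ inputs, at most $2\lambda_0T$. Let $z^t$ be the element of $\mathcal Z_t$ with the largest entropy. We predict from

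$$\hat\mu(t,\cdot)=\sum_jz^t_j\,v'_j(t,\cdot).$$

This requires one convex program of polynomial size per input.

**Theorem 5 (Streaming Joint Aggregation).** Suppose the design has overlap $\beta$, and the clean ensemble has $\lambda\le\lambda_0$ on the $T$ inputs that are presented. Whenever $d_{\rm sym}(D,D')\le r$, every $\mathcal Z_t$ is nonempty and

$$\|\hat\mu-\mu\|^2\le\frac{6\lambda_0T}{\beta}\Big(1+2\lceil\log_2T\rceil\sqrt{\ln(1/\beta)}\Big)^2.$$

The proof is in Appendix F. It adapts the dyadic argument that Kane et al. (2024) use when a minority of the vectors is corrupted. The bound has no failure probability, so the inputs may be chosen adaptively, provided that $\lambda\le\lambda_0$ holds for them. An unbounded stream can be processed in consecutive blocks.

## 5. Comparison of Certificates

The table shows the number of poisons up to which the points of margin at least $1/2$ are protected, apart from a small constant fraction of the batch.

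| Method | Number of poisons |
|---|---|
| Majority vote, any reuse | less than $k$ |
| Any defense, a single test point (Theorem 2) | less than $k$ |
| Joint Aggregation (Corollary 1) | $\frac k2\ln\frac1\lambda-O(k)$ |
| Any defense, given only $\lambda$ (Theorem 2) | at most $\frac k2\ln\frac1\lambda+O(k)$ |
| Joint Aggregation, sub-Gaussian votes (Theorem 4) | $\Omega(k/\lambda_*)$, with $d=e^{O(1+r/k)}$ |
| Any defense, given reuse $d$ (Theorem 2) | at most $\frac k2\ln d+O(k)$ |

Our certificates bound the number of flipped predictions without saying which ones are safe. They are useful only when the votes are weakly correlated, which can be checked on the clean ensemble. Jordan (2024) reports nearly independent test errors across repeated trainings of neural networks. We have not measured $\lambda$ for networks trained on small subsets, and we do not claim that our constants improve the benchmark results of FA.

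## 6. Conclusion

Joint Aggregation keeps nearly the clean accuracy of a weakly correlated ensemble after most of its members have been poisoned. The loss is of order $\lambda e^{2r/k}$, which is the best possible in terms of $\lambda$. This determines what reusing samples can achieve. At a fixed margin, it improves the pointwise budget by at most a constant factor. It improves the budget for certified accuracy by a factor of order $\log d$.

## References

- Brown, G., Linder, E., Majid, M., Singhal, V. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.
- Chang, H., Shejwalkar, V., Shokri, R., Houmansadr, A. Cronus: Robust and heterogeneous collaborative learning with black-box knowledge transfer. arXiv:1912.11279, 2019.
- Charikar, M., Steinhardt, J., Valiant, G. Learning from untrusted data. STOC, 2017.
- Chen, R., Li, Z., Li, J., Wu, C., Yan, J. On collective robustness of bagging against data poisoning. ICML, 2022.
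- Chornomaz, B., Koren, Y., Moran, S., Waknine, T. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv:2506.03075, 2025.
- Csiszár, I. I-divergence geometry of probability distributions and minimization problems. Annals of Probability, 1975.
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., Stewart, A. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- Erdős, P. On extremal problems of graphs and generalized graphs. Israel Journal of Mathematics, 1964.
- Hanneke, S., Karbasi, A., Mahmoody, M., Mehalel, I., Moran, S. On optimal learning under targeted data poisoning. NeurIPS, 2022.
- Jia, J., Cao, X., Gong, N. Z. Intrinsic certified robustness of bagging against data poisoning attacks. AAAI, 2021.
- Jordan, K. On the variance of neural network training with respect to test sets and distributions. ICLR, 2024.
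- Kane, D., Diakonikolas, I., Xiao, H., Liu, S. Online robust mean estimation. SODA, 2024.
- Kearns, M., Li, M. Learning in the presence of malicious errors. SIAM Journal on Computing, 1993.
- Lai, K., Rao, A., Vempala, S. Agnostic estimation of mean and covariance. FOCS, 2016.
- Levine, A., Feizi, S. Deep partition aggregation: Provable defenses against general poisoning attacks. ICLR, 2021.
- Linder, E., Raskhodnikova, S., Smith, A., Steinke, T. Privately evaluating untrusted black-box functions. STOC, 2025.
- Lovász, L., Schrijver, A. Cones of matrices and set-functions and 0–1 optimization. SIAM Journal on Optimization, 1991.
- Lugosi, G., Mendelson, S. Sub-Gaussian estimators of the mean of a random vector. Annals of Statistics, 2019.
- Mohgaonkar, A., Gosch, L., Sabanayagam, M., Ghoshdastidar, D., Günnemann, S. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416, 2026.
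- Rezaei, K., Banihashem, K., Chegini, A., Feizi, S. Run-off election: Improved provable defense against data poisoning attacks. ICML, 2023.
- Steinhardt, J., Charikar, M., Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
- Steinke, G. F., Steinke, T. Privately estimating black-box statistics. COLT, 2026.
- Wang, W., Levine, A., Feizi, S. Improved certified defenses against data poisoning with (deterministic) finite aggregation. ICML, 2022a.
- Wang, W., Levine, A., Feizi, S. Lethal dose conjecture on data poisoning. NeurIPS, 2022b.

## A. Proof of Lemma 1

**Part (a).** Fix $w,w'\in\mathcal K$, and let $\bar s_h$ be the average of $ww'$ over level $h$. Since $ww'\ge w+w'-1$, condition 1 gives $\bar s_0\ge s_0$.

Consider a group $G$ of size $a=a_h$. Let $\xi=(w(g))_{g\in G}$ and $Y=(w(g\cup g'))_{g,g'\in G}$, and define $\xi',Y'$ from $w'$ in the same way. Condition 2 gives $Y\succeq\xi\xi^\top$ and $Y'\succeq\xi'\xi'^\top\succeq0$. The inner product of two positive semidefinite matrices is nonnegative, so

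$$\langle Y,Y'\rangle\ge\langle\xi\xi^\top,Y'\rangle\ge\langle\xi,\xi'\rangle^2.$$

Let $s$ be the average of $ww'$ over $G$, and let $s^+$ be its average over the unions of two distinct members of $G$. The diagonals of $Y$ and $Y'$ are $\xi$ and $\xi'$, so the inequality reads

$$as+a(a-1)s^+\ge a^2s^2,\qquad\text{that is,}\qquad s^+\ge\phi(s):=\frac{s(as-1)}{a-1}.$$

The function $\phi$ is convex, so averaging over the groups gives $\bar s_h\ge\phi(\bar s_{h-1})$. Positivity of $s_{h-1}$ and $s_h$ implies $s_{h-1}>1/a$, and $\phi$ is increasing on $[1/a,\infty)$. By induction, $\bar s_h\ge s_h$ for all $h$.

**Part (b).** Put $L=r/k$ and $\Lambda=2L+1$. Let $q=2^\ell$ be the least power of two with $q\ge2\Lambda^2$. Let $a_h$ be the least power of two with

$$a_h-1\ge2\ell\Lambda\exp(2^{h-1}\Lambda/q).$$

We claim that $s_h\ge\exp(-2^h\Lambda_h/q)$, where $\Lambda_h=2L+\frac12+\frac h{2\ell}\le\Lambda$.

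For $h=0$, use $1-x\ge e^{-x-x^2}$ with $x=2L/q\le1/2$, together with $4L^2/q\le1/2$.

For the inductive step, put $x=2^{h-1}\Lambda_{h-1}/q$, so that $s_{h-1}\ge e^{-x}$. Then

$$\epsilon:=\frac{1/s_{h-1}-1}{a_h-1}\le\frac{xe^x}{a_h-1}\le\frac{2^h}{4\ell q}\le\frac14.$$

Hence $s_h=s_{h-1}^2(1-\epsilon)\ge e^{-2x-2\epsilon}\ge\exp(-2^h\Lambda_h/q)$, proving the claim. In particular, $s_\ell\ge e^{-\Lambda}$.

Minimality gives $a_h\le6\ell\Lambda\exp(2^{h-1}\Lambda/q)$ and $\ell\le2+2\log_2\Lambda$. Therefore $A\le e^\Lambda(6\ell\Lambda)^\ell$, which is the stated bound. Finally, $M\le(n/q)A$. The least admissible $n$ is at most $kqA$, and it equals $kq$ if $A$ divides $k$. $\square$

## B. Proof of Theorem 1

For nonnegative weights $\nu$ on $[M]$, write $\bar f_\nu=\mathbb E_i[\nu f]/\mathbb E_i[\nu]$.

**Lemma 2.** Let $0\le\nu\le w\le1$ with $\mathbb E_i\nu\ge\beta$. For every $f:[M]\to\mathbb R$,

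$$(\bar f_\nu-\bar f_w)^2\le(1/\beta-1)\,\mathbb E_i[w(f-\bar f_w)^2].$$

**Proof.** Assume $\bar f_w=0$, and put $b=\mathbb E_i\nu$ and $b'=\mathbb E_iw$. With the convention $0/0=0$,

$$b\bar f_\nu=\mathbb E_i[w(\nu/w-b/b')f],\qquad\mathbb E_i[w(\nu/w-b/b')^2]\le b-b^2/b'.$$

By Cauchy–Schwarz, $\bar f_\nu^2\le(1/b-1/b')\mathbb E_i[wf^2]$. Now use $b\ge\beta$ and $b'\le1$. $\square$

Let $\sigma^2=\lambda T$, and let $I=\{i:w^*(i)=1\}$ be the set of untouched boxes. The overlap of $w^*$ with itself gives $|I|\ge\beta M$.

**The optimum is small.** Take $z$ uniform on $I$ and every $w_j=w^*$. For a unit vector $\theta$, the quadratic form of the matrix in (1) is

$$\frac1{M|I|}\sum_{i,j\in I}\langle\theta,v_i-v_j\rangle^2=\frac2M\sum_{i\in I}\langle\theta,v_i-\mu_I\rangle^2\le\frac2M\sum_{i\in I}\langle\theta,v_i-\mu\rangle^2\le2\sigma^2.\tag{3}$$

So the optimum of (1) is at most $2\sigma^2$.

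**The output is close to $\mu$.** Let $(z,w_1,\dots,w_M)$ be optimal. Fix a unit vector $\theta$, and put

$$\sigma_j^2=\mathbb E_i[w_j(i)\langle\theta,v_i'-v_j'\rangle^2].$$

Then $\sum_jz_j\sigma_j^2\le2\sigma^2$.

The weights $\nu_j=w_jw^*$ have average at least $\beta$ and are supported on $I$, where $v'_i=v_i$. Let $c_j$ be the $\nu_j$-weighted mean of these vectors. Apply Lemma 2 twice: first with $w=1$ and $f=\langle\theta,v_i\rangle$, then with $w=w_j$ and $f=\langle\theta,v_i'\rangle$. This gives

$$|\langle\theta,c_j-\mu\rangle|\le\sigma\sqrt{1/\beta-1},\qquad|\langle\theta,c_j-m_j\rangle|\le\sigma_j\sqrt{1/\beta-1}.$$

The second bound also uses that a weighted second moment about the mean $m_j$ is at most the one about $v'_j$. Averaging over $j$ with weights $z_j$,

$$|\langle\theta,\hat\mu-\mu\rangle|\le(1+\sqrt2)\,\sigma\sqrt{1/\beta-1}.$$

Since $\theta$ is arbitrary and $(1+\sqrt2)^2<6$, the first claim follows.

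**Counting errors.** If $t\in F$, some $c\ne y_t$ has $\hat\mu(t,c)\ge\hat\mu(t,y_t)$. The coordinates $(t,c)$ and $(t,y_t)$ of $\hat\mu-\mu$ then differ by at least $\gamma_t$, so their squares sum to at least $\gamma_t^2/2$. Thus, for any estimate $\hat\mu$,

$$\sum_{t\in F}\gamma_t^2\le2\|\hat\mu-\mu\|^2.\tag{4}$$

This proves (2). Corollary 1 follows from $1/\beta\le e^{2r/k+1}$ and $12e<33$. $\square$

## C. Proof of Theorem 2

For any collection of classifiers, averaging shows that some sample of $Z$ reaches at least a $1-e^{-1/k}$ fraction of them. Choosing such samples greedily, $j$ steps leave at most $Me^{-j/k}$ classifiers untouched. In particular, $k$ samples reach a majority, which is the limit for majority vote stated in the introduction.

Take $2r$ steps, stopping early if every classifier is reached. We obtain $R\subseteq Z$ with $|R|\le2r$ that leaves a fraction $b\le e^{-2r/k}$ untouched. Put

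$$T_0=\big\lfloor T\min\{1,\lambda_0e^{2r/k}/2\}\big\rfloor.$$

Define $f_{\rm base}(S,x_t)=1$ if $t\le T_0$ and $S\cap R\ne\emptyset$, and $f_{\rm base}(S,x_t)=0$ otherwise. Consider two instances.

- Take $D=Z\setminus R$, with all test labels $0$. Every classifier is correct everywhere, so $\lambda=0$ and all margins are $1$.
- Take $D=Z$, with test label $1$ for $t\le T_0$ and $0$ otherwise. All margins are at least $1-2b$. The vote vectors take two values, at squared distance $2T_0$, with frequencies $b$ and $1-b$. Hence $\lambda T=2T_0b(1-b)\le\lambda_0T$.

Let $D'$ be $Z$ with $\lfloor|R|/2\rfloor$ elements of $R$ removed. It is within distance $r$ of both training sets. The two labelings differ on $T_0$ points, so on input $D'$ the defense makes at least $T_0/2$ expected errors for one of them.

If $M\le ke^{2r/k-1}$, then at most $k$ classifiers remain after $2r-k$ steps, and $k$ further steps reach them all. Then $b=0$, and the same argument works with $T_0=T$. $\square$

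## D. Proof of Theorem 3

We first show that every function $H$ from training sets to a Euclidean space satisfies

$$\mathbb E\big\|\mathbb E_iH(S_i)-\mathbb EH(S)\big\|^2\le3\omega\,\mathbb E\|H(S)\|^2.\tag{5}$$

The hash consists of independent uniform draws of a leaf. For each box $i$, record which draws land in that box. These bits are independent with mean $\omega$, and $H(S_i)$ is the same function of them for every $i$. Let $\widehat H(U)$ be the coefficients of that function in the orthonormal product basis, indexed by sets $U$ of draws.

Suppose boxes $i$ and $j$ share $o_{ij}q$ leaves. Their bits for the same draw have correlation $\chi_{ij}=(o_{ij}-\omega)/(1-\omega)$, and different draws are independent. Therefore

$$\mathbb E\big\langle H(S_i)-\mathbb EH,\,H(S_j)-\mathbb EH\big\rangle=\sum_{U\ne\emptyset}\chi_{ij}^{|U|}\|\widehat H(U)\|^2\le|\chi_{ij}|\,\mathbb E\|H\|^2.$$

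Since $\omega\le1/2$, we have $|\chi_{ij}|\le o_{ij}+2\omega$. Each leaf lies in an $\omega$ fraction of the boxes, so the average of $o_{ij}$ over all pairs is $n\omega^2/q=\omega$. Averaging over $i$ and $j$ proves (5).

Put $g(S)=(v(S)-\mu_\infty)/\sqrt T$ and $g_i=g(S_i)$. Then $\|g\|^2\le2$ and $\mathbb E\|g\|^2\le1$. Taking $H=g$ in (5) gives the bound on $\mu-\mu_\infty$. Next,

$$\lambda\le\|\mathbb E_ig_ig_i^\top\|_{\rm op}\le\lambda_\infty+\|\mathbb E_ig_ig_i^\top-\mathbb Egg^\top\|_F.$$

Taking $H=gg^\top$, for which $\mathbb E\|H\|_F^2\le2$, bounds the expectation of the last term by $\sqrt{6\omega}$.

Finally,

$$\lambda_\infty^2\le\frac1{T^2}\sum_{t,t'}\big\|{\rm Cov}_S(e_S(x_t),e_S(x_{t'}))\big\|_F^2.$$

For i.i.d. inputs, each term with $t\ne t'$ has expectation $\kappa^2$. Each term with $t=t'$ is at most $1$. Hence $\mathbb E\lambda_\infty\le\kappa+T^{-1/2}$. $\square$

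**Proof of Corollary 2.** Apply (4) with $\mu_\infty$ and its margins in place of $\mu$. By Theorem 1, every admissible $D'$ satisfies

$$\|\hat\mu-\mu_\infty\|^2\le12\lambda T/\beta+2\|\mu-\mu_\infty\|^2.$$

The expected worst-case loss is therefore at most

$$\frac2{\gamma^2}\Big(12e^{2r/k+1}\big(\kappa+T^{-1/2}+\sqrt{6\omega}\big)+6\omega\Big)\le\varepsilon.$$

For the size, take $n$ to be the least multiple of $kqA$ that makes $\omega$ small enough, and use $M\le(n/q)A$. $\square$

## E. Proof of Theorem 4

**Part (a).** Divide all vote vectors by $\sqrt T$, so that they have norm one. Put $\epsilon=K^{-1/2}$ and $\rho=\rho(\beta/3)$. We use two facts.

1. The mean of any collection of unit vectors is within $\epsilon$ of an average of $K$ of them, with repeats allowed. Indeed, $K$ random draws have expected squared error at most $1/K$.
2. For any unit vector $\theta$, fewer than $\beta M/3$ clean vectors have $\langle\theta,v_i-\mu\rangle>\rho$. Otherwise, their mean would contradict the definition of $\rho$.

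Let $\mathcal U$ be the set of averages of $K$ observed vectors. By fact 1 applied to the untouched set $I$, some $u^*\in\mathcal U$ has $\|u^*-\mu\|\le\rho+\epsilon$.

We run a tournament in the style of Lugosi & Mendelson (2019). For $u\in\mathcal U$ and $\tau\ge0$, call $(u,\tau)$ *supported* if some $w\in\mathcal K$ satisfies

$$\mathbb E_i\big[w(i)\,\mathbb 1[\langle\theta,v'_i-u\rangle>\tau]\big]\le\beta/2$$

for every direction $\theta=(u'-u)/\|u'-u\|$ with $u'\in\mathcal U\setminus\{u\}$. Choose a supported pair $(\hat u,\hat\tau)$ with the least $\hat\tau$, let $\hat w$ support it, and output $\hat u$.

Only $M^{O(K)}$ thresholds are relevant, and each test is a semidefinite program. By fact 2, $w^*$ supports $(u^*,2\rho+\epsilon)$, even with $\beta/3$ in place of $\beta/2$. This slack allows the programs to be solved approximately, and it gives $\hat\tau\le2\rho+\epsilon$.

If $\hat u=u^*$, we are done. Otherwise, let $\theta$ be the direction from $\hat u$ to $u^*$. The weights $\hat ww^*$ have average at least $\beta>\beta/2+\beta/3$. So some $i\in I$ satisfies both $\langle\theta,v_i-\hat u\rangle\le\hat\tau$ and $\langle\theta,\mu-v_i\rangle\le\rho$. Then

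$$\|u^*-\hat u\|=\langle\theta,u^*-\mu\rangle+\langle\theta,\mu-v_i\rangle+\langle\theta,v_i-\hat u\rangle\le4\rho+2\epsilon,$$

and hence $\|\hat u-\mu\|\le5\rho+3\epsilon$.

To compute $\rho$, consider each average $u\ne\mu$ of $K$ clean vectors, and put $\theta=(u-\mu)/\|u-\mu\|$. Average the $\lceil\beta M/3\rceil$ largest values of $\langle\theta,v_i-\mu\rangle$. The result is at most $\rho$. If $J$ attains $\rho$ and $u$ is within $\epsilon$ of $\mu_J$, the result is at least

$$\langle\theta,\mu_J-\mu\rangle\ge\|u-\mu\|-\epsilon\ge\rho-2\epsilon.$$

If that $u$ equals $\mu$, then $\rho\le\epsilon$. So the largest of these results and $0$ is within $2\epsilon$ of $\rho$.

**Part (b).** Let $\Xi=\|\mathbb E_ig_i^{\otimes2s}-\mathbb Eg^{\otimes2s}\|$. By (5), $\mathbb E\Xi^2\le3\omega\,2^{2s}$. For every unit vector $\theta$,

$$\mathbb E_i\langle\theta,g_i\rangle^{2s}\le(\lambda_*s)^s+\Xi.$$

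Let $|J|\ge\beta M/3$, and let $\bar g_J$ be the mean of the $g_i$ over $J$. Jensen's inequality in the direction of $\bar g_J$ gives

$$\|\bar g_J\|^2\le\Big(\frac3\beta\big((\lambda_*s)^s+\Xi\big)\Big)^{1/s}\le e\big(\lambda_*s+\Xi^{1/s}\big).$$

The set $[M]$ is itself such a $J$, so $\rho(\beta/3)\le2\max_J\|\bar g_J\|$. Since $\mathbb E\Xi^{1/s}\le2(3\omega)^{1/(2s)}$, the claim follows. $\square$

## F. Proof of Theorem 5

Each $\mathcal Z_t$ is compact and convex, as a projection of the feasible set in the variables of Section 3.4. The sets decrease with $t$. By (3), all of them contain the uniform distribution on $I$. Put $\sigma_0^2=\lambda_0T$ and $\Delta^2=6\sigma_0^2/\beta$.

**Second moments.** Let $z\in\mathcal Z_t$ with witnesses $w_j$, and let $\theta$ be a unit vector supported on the first $t$ inputs. Define $\sigma_j$ as in Appendix B. On $I$ we have $v'_j-\mu=(v'_j-v'_i)+(v_i-\mu)$. The triangle inequality in $L^2$ over $i$, with weights $w_jw^*$, gives

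$$\sqrt\beta\,|\langle\theta,v_j'-\mu\rangle|\le\sigma_j+\sigma_0.$$

Since $\sum_jz_j\sigma_j^2\le2\sigma_0^2$, it follows that

$$\sum_jz_j\langle\theta,v'_j-\mu\rangle^2\le\Delta^2.\tag{6}$$

**Movement of the weights.** Let $\Phi_t={\rm KL}(z^t\|{\rm uniform})$. This sequence is nondecreasing and lies in $[0,\ln(1/\beta)]$, because $|I|\ge\beta M$.

We use the Pythagorean inequality of Csiszár (1975): if $z$ minimizes ${\rm KL}(\cdot\|u)$ over a convex set containing $z'$, then ${\rm KL}(z'\|z)\le{\rm KL}(z'\|u)-{\rm KL}(z\|u)$. For $b\le b'$, it gives

$$\sum_j\Big(\sqrt{z^b_j}-\sqrt{z^{b'}_j}\Big)^2\le{\rm KL}(z^{b'}\|z^b)\le\Phi_{b'}-\Phi_b.$$

Both $z^b$ and $z^{b'}$ lie in $\mathcal Z_b$. Write each $z_j^b-z_j^{b'}$ as a difference of squares, and apply Cauchy–Schwarz and (6). For every unit vector $\theta$ supported on the first $b$ inputs,

$$\Big|\sum_j(z^b_j-z^{b'}_j)\langle\theta,v'_j-\mu\rangle\Big|\le2\Delta\sqrt{\Phi_{b'}-\Phi_b}.\tag{7}$$

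**Chaining.** Let $h_0=\lceil\log_2T\rceil$ and $b_h(t)=\min\{T,2^h\lceil t/2^h\rceil\}$, so that $b_0(t)=t$ and $b_{h_0}(t)=T$. Telescoping gives

$$\hat\mu-\mu=\sum_jz^T_j(v'_j-\mu)+\sum_{h<h_0}E^h,$$

where

$$E^h(t,\cdot)=\sum_j\big(z_j^{b_h(t)}-z_j^{b_{h+1}(t)}\big)(v'_j-\mu)(t,\cdot).$$

The first term has norm at most $\Delta$ by (6).

Fix $h$. On each dyadic interval of length $2^h$, the times $b=b_h(t)$ and $b'=b_{h+1}(t)$ are constant, and all inputs in the interval are among the first $b$. By (7), the restriction of $E^h$ to that interval has squared norm at most $4\Delta^2(\Phi_{b'}-\Phi_b)$. The ranges $(b,b']$ belonging to different intervals are disjoint, so $\|E^h\|^2\le4\Delta^2\ln(1/\beta)$. Summing the norms,

$$\|\hat\mu-\mu\|\le\Delta\big(1+2h_0\sqrt{\ln(1/\beta)}\big),$$

which is the stated bound. Inequality (4) converts it into a bound on the number of flipped predictions. $\square$
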